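# SMOOTHING BIAS AND THE EFFICIENCY OF KERNEL SCORES RELATIVE TO LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether smoothing bias can make an adaptive regression estimator less efficient than least squares, when the errors are independent of the regressors. For the usual kernel score it can, whatever the symmetric kernel density and fixed bandwidth. The remedy is to smooth again. If the score obtained with a normal kernel is averaged a second time with the same kernel, its asymptotic variance is at most that of least squares, at every bandwidth and for every error distribution with finite variance. Within a broad class of scores built from two symmetric kernels, no other nontrivial choice has this property.

We then estimate this score from residuals, without trimming or sample splitting. With bounded regressors, the one-step estimator is asymptotically normal, with a consistent variance estimate, uniformly over errors of bounded variance and over bounded nonrandom bandwidths of at least $N^{-a}$, for any $a<1/4$. The exponent $1/4$ cannot be raised. The estimator is fully efficient when the bandwidth shrinks within this range, and in no sample do its estimated standard errors exceed those of least squares.

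KEYWORDS: Adaptive Estimation; Kernel; Score; Bias; Chernoff-Savage Theorem

## 1. Introduction

An adaptive estimator starts from least squares, estimates the score $\ell=-f'/f$ of the error density from the residuals, and takes one Newton step. By the work of Stone (1975) and Bickel (1982), the result can be asymptotically as precise as maximum likelihood with $f$ known. This guarantee requires the bandwidth to tend to zero.

Stoker (1991) argued that the bandwidths used in practice are far from that limit, and that one learns more by holding the bandwidth $h$ fixed. A kernel estimator then measures the score $\lambda_h=-\phi_h'/\phi_h$ of the convolution $\phi_h=K_h*f$. For normal errors and a normal kernel, $\lambda_h$ equals $\ell$ times $\sigma^2/(\sigma^2+h^2)$. His Section 3.2 traces the effect of such a proportional bias on the Newton step and on standard errors.

A proportional bias can be scaled away. In general, however, smoothing also changes the shape of the score, and this costs efficiency. Can the cost exceed the gain, so that the adaptive estimator is worse than the least squares estimator it started from? Is there a way of smoothing for which this never happens? For rank procedures the second question has a well-known answer: Chernoff and Savage (1958) showed that normal scores never lose to normal theory.

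We give the corresponding answer for kernel scores. Take $K$ normal and smooth the score once more, forming

$$\psi_h=K_h*\lambda_h. \tag{1.1}$$

Let $V_h$ be the asymptotic variance factor of the estimator based on $\psi_h$, and let $I$ denote Fisher information. For every $h$ and every error distribution with finite variance $\sigma^2$,

$$\frac1{I(f)}\le V_h\le\frac1{I(\phi_h)}-h^2\le\sigma^2. \tag{1.2}$$

The conclusion $V_h\le\sigma^2$ singles out this construction. It fails for some symmetric log-concave density if the second smoothing is omitted, if its bandwidth differs from the first, or if either kernel is not normal (Theorem 3.1). We also show that $V_h$ is attained with an estimated score, under one theorem that covers both fixed bandwidths and bandwidths of the customary order $N^{-1/5}$.

Smoothing twice is an old device. Stone (1975) integrates a truncated kernel score against a kernel density estimate. Basu and Lindsay (1994) smooth both data and model, and observe that a normal kernel costs nothing in the normal model. The score (1.1) also arises from minimum entropy estimation, as in Wolsztynski, Thierry and Pronzato (2005).[1]

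The closest guarantee at a positive bandwidth appears to be that of Gupta, Lee, Price and Valiant (2022) for known densities, and of Gupta, Lee and Price (2023) for unknown symmetric ones. They prove finite-sample tail bounds with variance factor $1/I(\phi_h)$, which exceeds $\sigma^2$ at the normal. Our results are asymptotic, but they lower this factor by at least $h^2$, which is exactly what the comparison with least squares requires. One can also improve on least squares by optimizing over a class of scores that contains the linear one, as in Newey (1988) and Feng, Kao, Xu and Samworth (2024). No such optimization enters (1.1).

Section 2 presents (1.2). Section 3 shows that other ways of smoothing fail, and Section 4 treats the estimated score. Proofs are in the Appendix.

## 2. The Twice-Smoothed Score

### 2.1 Basic Framework

We consider the linear model

$$y_i=\alpha+x_i^T\beta+\epsilon_i,\qquad i=1,\ldots,N. \tag{2.1}$$

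**Assumption 2.1:** The pairs $(x_i,\epsilon_i)$ are i.i.d. The $k$-vector $x$ is bounded, with nonsingular covariance matrix $\Sigma$. The error $\epsilon$ is independent of $x$, and its distribution $F$ has mean zero and variance $\sigma^2<\infty$.

$F$ need not be symmetric or have a density. We set $I(F)=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

Under the usual regularity conditions, the M-estimator of $\beta$ with score function $\chi$ has asymptotic covariance matrix $V(\chi)\Sigma^{-1}$, where

$$V(\chi)=\frac{\operatorname{Var}\chi(\epsilon)}{[E\chi'(\epsilon)]^2}. \tag{2.2}$$

Sections 2 and 3 compare scores through this quantity. When $I(F)<\infty$ we read $E\chi'$ as $E(\chi\ell)$, and we put $V=\infty$ if it vanishes. Least squares has $\chi(w)=w$ and $V=\sigma^2$. Rescaling $\chi$ leaves $V$ unchanged, so (2.2) already allows for any correction of proportional bias.

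### 2.2 An Efficiency Bound at Every Bandwidth

Let $Z$ be a standard normal variable with density $\gamma$, independent of everything else. Let $\phi_h$ be the density of $W=\epsilon+hZ$, and write

$$\lambda_h=-\phi_h'/\phi_h,\qquad \psi_h(w)=E\lambda_h(w+hZ),\qquad J_h=I(\phi_h),\qquad V_h=V(\psi_h). \tag{2.3}$$

**Theorem 2.1:** Let $F$ have variance $\sigma^2<\infty$, and let $h>0$. Then $E\psi_h(\epsilon)=0$, $E\psi_h'(\epsilon)=J_h$, and

$$\frac1{I(F)}\le V_h\le\frac1{J_h}-h^2\le\sigma^2. \tag{2.4}$$

We have $V_h<\sigma^2$ unless $F$ is normal or a point mass. As $h\to0$, $V_h\to1/I(F)$.

The reason is simple. The score $\lambda_h$ is efficient for data to which the noise $hZ$ has been added, and there it gives variance $1/J_h$. At least $h^2$ of that variance is due to the added noise, and the second smoothing averages it out. The inequality between the first and third terms of (2.4) is due to Stam (1959), and the projection in our proof is of the kind used by Brown (1982) and Johnson and Barron (2004). The theorem places the variance of an estimator between the two sides of Stam's inequality.

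The second smoothing does not remove the downward bias. Stoker measures that bias by the covariance of the score with its argument, which is one for $\ell$. Here

$$\operatorname{Cov}[\psi_h(\epsilon),\epsilon]=E[\lambda_h(W)(W-hZ)]=1-h^2J_h\le\frac{\sigma^2}{\sigma^2+h^2}. \tag{2.5}$$

By this measure, $\psi_h$ is always attenuated at least as much as in his normal calculations.

The gain over least squares can nevertheless be large. Take a mixture of two normals with common variance $s^2$, and move the means apart. Then $1/I(F)\to s^2$ and $1/J_h\to s^2+h^2$. Hence $V_h\to s^2$ at every fixed bandwidth, while $\sigma^2\to\infty$.

## 3. Other Ways of Smoothing

### 3.1 A Uniqueness Result

We now allow the two kernels to differ, and absorb the bandwidths into them.

**Assumption 3.1:** $K$ is a symmetric probability measure on $\mathbb R$. $G$ is a symmetric finite signed measure with $G(\mathbb R)=1$ and $\int|z|\,|G|(dz)<\infty$.

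Consider the score

$$\chi_f=G*\lambda,\qquad \lambda=-[\ln(K*f)]'. \tag{3.1}$$

The ordinary kernel score is the case where $G$ is a point mass. Signed $G$ covers higher-order kernels in the second stage.

A small class of error densities will suffice. Let $\mathcal F$ consist of the log-concave densities that equal a centered normal density, of any variance, times a finite linear combination of functions $\cos(\xi w)$, $\xi\ge0$, that is bounded away from zero. These densities are smooth and symmetric, and $\chi_f$ is well defined for them by Lemma A.1.

**Theorem 3.1:** Under Assumption 3.1, $V(\chi_f)\le\operatorname{Var}_f(\epsilon)$ holds for every $f\in\mathcal F$ if and only if $K=G=\mathcal N(0,h^2)$ for some $h\ge0$.

The case $h=0$ is the true score. In particular, for every symmetric kernel density and every bandwidth, the ordinary score $\lambda_h$ is strictly less efficient than least squares at some symmetric log-concave density.

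The proof has two steps. Efficiency at normal errors forces $K$ to be normal, but then places no restriction on $G$. Efficiency near normal errors forces the ratio of the Fourier transforms of $G$ and $K$ to extend to an entire function with nonnegative real part. Liouville's theorem makes that ratio constant.

### 3.2 The Size of the Loss

Theorem 3.1 does not say how much is lost, and for the ordinary score with a normal kernel the loss may be small. For the standard compactly supported kernels it is unbounded. Write $K_h(z)=h^{-1}K(z/h)$, and let $\lambda_h$ now be the score of $K_h*f$.

**Theorem 3.2:** Let $K$ be a symmetric density with variance $\sigma_K^2<\infty$, and let $h>0$.

1. Suppose $K$ is unimodal, has compact support, and has a characteristic function that takes a negative value. Then $V(\lambda_h)=\infty$ for some smooth, positive, symmetric density with finite variance and information.
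2. For every density with finite variance $\sigma^2$ and finite information,

$$V(K_h*\lambda_h)\le\sigma^2+h^2\left[\sigma_K^2-1/I(K)\right]. \tag{3.2}$$

Part 1 applies to the Epanechnikov, biweight and triweight kernels. For the biweight, $\sigma_K^2=1/7$ and $I(K)=10$. Smoothing once can therefore give infinite variance, while smoothing twice gives at most $\sigma^2+3h^2/70$.

## 4. Estimation with an Estimated Score

### 4.1 A One-Step Estimator

We return to the normal kernel. Let $\tilde\beta$ be the least squares slope, $e_i$ the least squares residuals, and $S=N^{-1}\sum(x_i-\bar x)(x_i-\bar x)^T$. Apply (2.3) to the empirical distribution of the residuals:

$$\hat\phi(w)=\frac1{Nh}\sum_{i=1}^N\gamma\Big(\frac{w-e_i}h\Big),\qquad \hat\psi(w)=-\int\frac{\hat\phi'}{\hat\phi}(w+hz)\,\gamma(z)\,dz,\qquad \hat J=\int\frac{(\hat\phi')^2}{\hat\phi}. \tag{4.1}$$

The estimator and its estimated variance factor are

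$$\hat\beta=\tilde\beta+(\hat JS)^{-1}N^{-1}\sum_{i=1}^N(x_i-\bar x)\hat\psi(e_i),\qquad \hat V=\hat J^{-2}N^{-1}\sum_{i=1}^N\hat\psi(e_i)^2. \tag{4.2}$$

The step is divided by $\hat J$, which is the mean slope of $\hat\psi$. Dividing by the mean square of the score would give the overlong step that Stoker describes.

**Theorem 4.1:** Fix $B<\infty$ and $0<a<1/4$. Let Assumption 2.1 hold with a fixed distribution of $x$. Let $F$ and the nonrandom bandwidth $h$ vary with $N$ in any way such that $\sigma^2\le B$ and $N^{-a}\le h\le B$. Then

$$\sqrt N(\hat\beta-\beta)=\Sigma^{-1}N^{-1/2}\sum_{i=1}^N(x_i-Ex)\frac{\psi_h(\epsilon_i)}{J_h}+o_p(1). \tag{4.3}$$

The Prokhorov distance between the distribution of $\sqrt N(\hat\beta-\beta)$ and $\mathcal N(0,V_h\Sigma^{-1})$ tends to zero, and $\hat V-V_h\to0$ in probability. In addition, for every sample and every $h>0$,

$$\hat V\le\frac1{\hat J}-h^2\le N^{-1}\sum_{i=1}^Ne_i^2. \tag{4.4}$$

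### 4.2 Fixed and Shrinking Bandwidths

With $F$ and $h$ fixed, Theorem 4.1 is the kind of approximation that Stoker advocates. With $F$ fixed and $h\to0$ in the permitted range, $V_h\to1/I(F)$, so $\hat\beta$ is adaptive in the classical sense.

Since the sequences in the theorem are arbitrary, the convergence is uniform in $F$ and $h$. The comparison with least squares therefore survives when $F$ has structure too fine for the bandwidth to resolve. If we also require $I(F)\le B$, then $V_h\ge1/B$, and confidence intervals based on $\hat VS^{-1}$ have asymptotically correct coverage uniformly. By (4.4), they are never longer than the usual least squares intervals.

The range of bandwidths cannot be extended to a larger exponent.

**Theorem 4.2:** Let $h=N^{-a}$ with $1/4<a<1/2$. Under Assumption 2.1, there is a sequence of symmetric normal mixtures $F$, with $\sigma^2\le2$ and $I(F)\le1$, along which $V_h\ge1$ but $\hat V\to0$ in probability.

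## 5. Conclusion

Smoothing bias can make an adaptive estimator less efficient than least squares. Within the class (3.1), the only way to rule this out while still smoothing is to smooth twice with the same normal kernel. The bandwidth then affects how much is gained asymptotically, but over the range of Theorem 4.1 it cannot turn the gain into a loss.

We have not determined the worst loss of the ordinary score with a normal kernel. Nor have we treated bandwidths chosen from the data, or errors that depend on the regressors.[2]

## Appendix: Proofs of Theorems

The positive constants $c$ and $C$ may change from line to line.

**Lemma A.1:** Let $f$ be a continuously differentiable density that is within constant factors of a centered normal density, with $|\ell(w)|\le C(1+|w|)$. For any probability measure $\mu$, the score of $f*\mu$ is $O(1+|w|)$.

**Proof:** Rescale so that the normal density is $\gamma$. Choose $M\ge1$ with $\mu[-M,M]\ge1/2$, so that $(f*\mu)(w)\ge c\gamma(|w|+M)$. We have $|(f*\mu)'(w)|\le\int(|\ell|f)(w-z)\,\mu(dz)$. The region $|w-z|\le|w|+M$ contributes at most $C(1+|w|)(f*\mu)(w)$. Since $(1+t)\gamma(t)$ decreases for $t\ge1$, the rest contributes at most $C(1+|w|)\gamma(|w|+M)$. QED Lemma A.1.

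**Proof of Theorem 2.1:** Drop the subscript $h$. Differentiating $\phi$ gives $\lambda(W)=E(Z|W)/h$. Hence

$$E\lambda(W)=0,\qquad J=E\lambda(W)^2\le h^{-2},\qquad E[Z\lambda(W)]=hJ.$$

By Lemma A.1, with $\mu=F$, $\lambda$ has linear growth. Differentiating the normal kernel gives $\psi'(w)=E[Z\lambda(w+hZ)]/h$, so $E\psi'(\epsilon)=J$.

The variable $\psi(\epsilon)=E[\lambda(W)|\epsilon]$ has mean zero, is independent of $Z$, and satisfies $E[\lambda(W)\psi(\epsilon)]=E\psi^2$. Therefore

$$0\le E[\lambda(W)-\psi(\epsilon)-hJZ]^2=J-E\psi^2-h^2J^2.$$

Dividing by $J^2$ gives the middle inequality of (2.4).

Since $E[W\lambda(W)]=1$, Cauchy-Schwarz gives $1/J\le\sigma^2+h^2$. Equality requires $\lambda$ to be affine, so that $W$ is normal. Dividing characteristic functions then shows that $F$ is normal or a point mass.

If $I(F)<\infty$, then also $\lambda(W)=E[\ell(\epsilon)|W]$. Thus $J=E(\ell\psi)$ and $J^2\le I(F)E\psi^2$, which is the first inequality. Finally, Fisher information is convex and weakly lower semicontinuous (Huber (1981), Section 4.4). So $\liminf_{h\to0}J_h\ge I(F)$, and (2.4) gives the limit. QED Theorem 2.1.

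**Proof of Theorem 3.1:** Sufficiency is Theorem 2.1, or the Cramér-Rao inequality when $h=0$. For necessity, suppose the inequality holds on $\mathcal F$.

*1. $K$ is normal.* Let $f=\mathcal N(0,s)$, so that $\ell(w)=w/s$. The inequality $V(\chi_f)\le s$ is the case of equality in Cauchy-Schwarz. Since $\chi_f$ is odd and continuous,

$$(G*\lambda)(w)=c_sw\quad\text{for all }w,\qquad c_s\ne0. \tag{A.1}$$

First take $s=1$ and put $U=-\ln(K*f)$. By Lemma A.1, $|U'(w)|\le C(1+|w|)$. For $w\ge1$ it follows that

$$|U(w-z)-U(-z)-U(w)+U(0)|\le Cw|z|.$$

To see this, pair the terms into increments of length $|z|$ when $|z|\le w$, and of length $w$ otherwise. Integrating (A.1) over $[0,w]$ now gives $U(w)=c_1w^2/2+O(w)$. As $K*f$ is bounded, $c_1>0$. So $K*f$ has tails of normal order, and

$$\Lambda(\xi)\equiv\ln\int e^{\xi z}K(dz)\le C(1+\xi^2).$$

For $s\ge1$, put $\Lambda_s(\xi)=\ln\int e^{\xi z-z^2/2s}K(dz)$. These functions are even and convex, with $\Lambda_1(0)\le\Lambda_s\le\Lambda$. Hence $|\Lambda_s'(\xi)|\le C(1+|\xi|)$ uniformly in $s$, and $\Lambda_s'\to\Lambda'$ locally uniformly as $s\to\infty$.

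The score of $K*\mathcal N(0,s)$ is $[w-\Lambda_s'(w/s)]/s$. Setting $w=s\xi$ in (A.1) gives

$$\int\Lambda_s'(\xi-z/s)\,G(dz)=s(1-sc_s)\,\xi.$$

By dominated convergence the left side tends to $\Lambda'(\xi)$. Thus $\Lambda'$ is linear, and $K=\mathcal N(0,h^2)$ for some $h\ge0$.

*2. A contraction.* Put $r=1/(1+h^2)$. Let $q$ be a finite real linear combination of functions $\sin(\xi w)$, and let $g$ be its antiderivative with $\int g\gamma=0$. For small $\delta>0$, the density $f=\gamma\cdot(1+\delta g)$ belongs to $\mathcal F$. Completing the square shows that $K*f$ is the $\mathcal N(0,1+h^2)$ density times $1+\delta Eg(rw+\sqrt{1-r}\,Z)$. Uniformly in $w$, therefore,

$$\ell(w)=w-\delta q(w)+O(\delta^2),\qquad \chi_f(w)/r=w-\delta Tq(w)+O(\delta^2),$$

where

$$Tq(w)=\int Eq\big(r(w-z)+\sqrt{1-r}\,Z\big)\,G(dz).$$

For any odd score $\chi$ we have $1/V(\chi)=I(f)-d(\chi)^2$, where $d(\chi)$ is the $L^2(f)$ distance from $\ell$ to the line spanned by $\chi$. This distance is unchanged if a multiple of $\chi$ is subtracted from $\ell$. Let $\Pi$ be the projection in $L^2(\gamma)$ onto the orthogonal complement of the function $w$. As $\delta\to0$,

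$$d(\chi_f)/\delta\to\|\Pi(q-Tq)\|,\qquad d(w)/\delta\to\|\Pi q\|.$$

Our hypothesis says that $d(\chi_f)\le d(w)$. Consequently

$$\|\Pi q-\Pi Tq\|\le\|\Pi q\|. \tag{A.2}$$

*3. $G$ equals $K$.* Let $q_\xi(w)=e^{\xi^2/2}\sin(\xi w)$. The generating function of the Hermite polynomials gives

$$v_\xi\equiv\Pi q_\xi=\sum_{n=3,5,\ldots}\frac{\xi^n}{\sqrt{n!}}P_n,$$

where the $P_n$ are the orthonormal Hermite polynomials, with suitable signs. The $v_\xi$ with $\xi$ real span a dense subspace of the closed span $\mathcal H$ of $P_3,P_5,\ldots$.

By (A.2), the map $\Pi q\mapsto\Pi Tq$ is well defined and extends to an operator $A$ on $\mathcal H$ with $\|\mathrm{Id}-A\|\le1$. The same bound holds on the complexification of $\mathcal H$. There it implies

$$\operatorname{Re}\langle Av,v\rangle\ge0\quad\text{for all }v. \tag{A.3}$$

Let $\hat G$ be the Fourier transform of $G$. Direct calculation gives $Tq_\xi=R(\xi)q_{r\xi}$ for real $\xi$, where

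$$R(\xi)=\hat G(r\xi)\,e^{(r-r^2)\xi^2/2}=\hat G(r\xi)\,e^{h^2(r\xi)^2/2}.$$

Thus $Av_\xi=R(\xi)v_{r\xi}$. Taking the coefficient of $P_3$,

$$R(\xi)=\sqrt6\,r^{-3}\langle A(v_\xi/\xi^3),P_3\rangle.$$

Since $v_\xi/\xi^3$ is an entire function of $\xi$ and $A$ is bounded, this formula extends $R$ to an entire function. The identity $Av_\xi=R(\xi)v_{r\xi}$ then holds for all complex $\xi$.

For $\xi\ne0$ we have $\langle v_{r\xi},v_\xi\rangle=\sum_{n=3,5,\ldots}r^n|\xi|^{2n}/n!>0$. So (A.3) gives $\operatorname{Re}R\ge0$ on $\mathbb C$. By Liouville's theorem $e^{-R}$ is constant, and hence $R\equiv R(0)=1$. This says that $\hat G(\omega)=e^{-h^2\omega^2/2}$. QED Theorem 3.1.

**Proof of Theorem 3.2:** By scaling, take $h=1$.

1. Choose $\omega$ at which the characteristic function of $K$ has a value $\kappa<0$. For $0\le\delta\le1/2$, let $f$ be proportional to

$$\exp\big(-\sqrt{1+w^2/n^2}\big)\,(1+\delta\cos\omega w).$$

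The first factor has logarithmic derivative at most $1/n$ in absolute value, and $K$ has compact support. So, uniformly in $w$,

$$\ell(w)=\frac{\delta\omega\sin\omega w}{1+\delta\cos\omega w}+O(1/n),\qquad \lambda(w)=\frac{\delta\kappa\omega\sin\omega w}{1+\delta\kappa\cos\omega w}+O(1/n).$$

As $n\to\infty$, $E(\ell\lambda)$ tends to the average over a period of $\delta^2\kappa\omega^2\sin^2(\omega w)/(1+\delta\kappa\cos\omega w)$. Fix $n$ so large that $E(\ell\lambda)<0$ at $\delta=1/2$.

At $\delta=0$, both $f$ and $K$ are symmetric and unimodal. So is their convolution (Wintner (1938)), and hence $\ell\lambda\ge0$. By continuity, $E(\ell\lambda)=0$ at some $\delta$, while $E\lambda^2>0$.

2. Let $Y$ have density $K$, independently of $\epsilon$. Put $W=\epsilon+Y$, $J=E\lambda(W)^2$ and $\psi(\epsilon)=E[\lambda(W)|\epsilon]$. As before, $E\psi=0$, $E(\ell\psi)=J$ and $E\psi^2\le J$.

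If $I(K)<\infty$, the score $\ell_K(Y)$ is orthogonal to $\psi(\epsilon)$ and satisfies $E[\ell_K(Y)\lambda(W)]=J$. Bessel's inequality then gives $J\ge E\psi^2+J^2/I(K)$. In either case $V(\psi)\le1/J-1/I(K)$, and $1/J\le\sigma^2+\sigma_K^2$. QED Theorem 3.2.

**Proof of Theorem 4.1:** Inequality (4.4) is Theorem 2.1 applied to the empirical distribution of the residuals.

For the rest, center $x$ so that $Ex=0$, and divide $y$ by $h$ so that the bandwidth is one. Write $\phi,\lambda,\psi,J,V$ for the population quantities in these units. With the original $h$, put $\tau^2=(B+B^2)/h^2$. Then

$$EW^2\le\tau^2,\qquad J\ge\tau^{-2},\qquad V\le\tau^2,\qquad \tau\le CN^a,\qquad \tau^4=o(N). \tag{A.4}$$

We must prove (4.3) with remainder $o_p(\tau)$, and show that $\hat V-V=o_p(\tau^2)$. Since $\lambda(W)=E(Z|W)$, the even moments of $\lambda(W)$ and $\psi(\epsilon)$ are at most those of $Z$. The least squares error $\tilde b=\beta-\tilde\beta$ satisfies

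$$|\tilde b|=O_p(\tau N^{-1/2})=o_p(1/\tau). \tag{A.5}$$

*1. A bound for ratios.* Let $\zeta(x,\epsilon,w)$ satisfy $E[\zeta(x,\epsilon,W)|W]=0$, with each moment of $\zeta(x,\epsilon,W)$ bounded uniformly in $N$. For given $w$, put $k_i=\gamma(w-\epsilon_i)\le1$, $\zeta_i=\zeta(x_i,\epsilon_i,w)$ and $u_0=N^{-1}\sum k_i$. We claim that

$$E\int\frac{(N^{-1}\sum k_i\zeta_i)^2}{u_0}\,dw=o(\tau^{-2}). \tag{A.6}$$

Let $m(w)=E(k_1\zeta_1^2)$. The terms $k_i\zeta_i$ are independent with mean zero, so the event $u_0\ge\phi/2$ contributes at most $2m/(N\phi)$ to the expected integrand. By Cauchy-Schwarz, the integrand is always at most $N^{-1}\sum k_i\zeta_i^2$, whose mean is $m$. For $N\ge4$, the complementary event therefore contributes at most

$$m\,P\Big(\sum_{j\ge2}k_j<N\phi/2\Big)\le\frac{16m}{N\phi}.$$

Here we used Chebyshev's inequality: the sum has mean at least $3N\phi/4$ and variance at most $N\phi$.

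Set $\eta=\min\{1,18/(N\phi)\}$. The left side of (A.6) is at most $\int m\eta=E[\zeta^2\eta(W)]$. By Hölder's inequality this is at most $C_p[E\eta(W)]^{1/p}$, for any $p>1$. With $L=(N\tau^2)^{1/3}$,

$$E\eta(W)=\int\min(\phi,18/N)\le36L/N+\tau^2/L^2=37(\tau/N)^{2/3}.$$

Since $a<1/4$, we can choose $p>1$ with $3pa<1-a$. Then $\tau^2(\tau/N)^{2/(3p)}\to0$, which proves (A.6).

*2. Dependence on the residuals.* For $b\in\mathbb R^k$ and bounded weights $d=(d_i)$, define

$$z_i=w-\epsilon_i-x_i^Tb,\qquad u_b(w)=N^{-1}\sum\gamma(z_i),\qquad \Phi_b^d(w)=\frac{N^{-1}\sum d_iz_i\gamma(z_i)}{\sqrt{u_b(w)}}.$$

Norms and inner products of these functions are in $L^2(dw)$. Vector and matrix weights are treated entry by entry.

Given the sample, let $E^*$ denote expectation over a uniformly chosen index $i$ and an independent $Z$. Then $W_b=\epsilon_i+x_i^Tb+Z$ has density $u_b$. Write $E^*_w$ for expectation given $W_b=w$. Differentiation gives

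$$\partial_b\Phi_b^d=\sqrt{u_b}\,\Big\{E^*_w[d_ix_i(Z^2-1)]-\tfrac12E^*_w[d_iZ]\,E^*_w[x_iZ]\Big\}.$$

By the Jensen and Cauchy-Schwarz inequalities, the norm of this function is bounded by a constant that depends only on the bounds for $d_i$ and $x_i$. Hence

$$\|\Phi_b^d-\Phi_0^d\|\le C|b|. \tag{A.7}$$

Next put

$$l_b=-u_b'/u_b=E^*_wZ,\qquad \rho_b=\partial_b\ln u_b=E^*_w[x_iZ],\qquad p_i(b)=E^*[l_b(W_b)\,|\,i].$$

For a finite normal mixture, $l_b$, $\rho_b$ and their derivatives have polynomial growth. Using $\partial_bl_b=-\rho_b'$ and integrating by parts in $Z$,

$$\partial_bp_i(b)=E^*\big[Z\{x_il_b(W_b)-\rho_b(W_b)\}\,\big|\,i\big]. \tag{A.8}$$

Let $\Gamma(b)=N^{-1}\sum x_ip_i(b)$ and $D_i=x_ix_i^T-\Sigma$. Since $\Phi_b^1=\sqrt{u_b}\,l_b$ and $\Phi_b^x=\sqrt{u_b}\,\rho_b$, (A.8) yields

$$\frac{\partial\Gamma}{\partial b^T}=\Sigma\,\|\Phi_b^1\|^2+\langle\Phi_b^D,\Phi_b^1\rangle-\int\Phi_b^x(\Phi_b^x)^T. \tag{A.9}$$

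The residuals equal $\epsilon_i+x_i^T\tilde b$ up to a common shift, which affects neither $\hat\psi(e_i)$ nor $\hat J$. Also $\sum_ip_i(b)=0$, by Theorem 2.1. Thus

$$\hat\psi(e_i)=p_i(\tilde b),\qquad \hat J=\|\Phi_{\tilde b}^1\|^2,\qquad \hat\beta-\beta=-\tilde b+(\hat JS)^{-1}\Gamma(\tilde b). \tag{A.10}$$

*3. The expansion.* Apply (A.6) with $\zeta$ equal to $w-\epsilon-\lambda(w)$, to the entries of $x(w-\epsilon)$, and to the entries of $(xx^T-\Sigma)(w-\epsilon)$. Each has conditional mean zero given $W$. We obtain

$$E\|\Phi_0^1-\sqrt{u_0}\,\lambda\|^2+E\|\Phi_0^x\|^2+E\|\Phi_0^D\|^2=o(\tau^{-2}). \tag{A.11}$$

The quantity $\|\sqrt{u_0}\,\lambda\|^2$ is a sample average with mean $J$ and variance at most $3/N=o(J^2)$. Combine this with (A.5), (A.7), (A.9), (A.11) and $1/\tau\le\sqrt J$. Uniformly for $b$ on the segment from $0$ to $\tilde b$,

$$\|\Phi_b^1\|^2=J[1+o_p(1)],\qquad \partial\Gamma/\partial b^T=J[\Sigma+o_p(1)].$$

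Since $S\to\Sigma$ in probability, (A.10) becomes

$$\sqrt N(\hat\beta-\beta)=[\Sigma^{-1}+o_p(1)]\sqrt N\,\Gamma(0)/J+o_p(\tau).$$

By Jensen's inequality and (A.11),

$$E\,N^{-1}\sum[p_i(0)-\psi(\epsilon_i)]^2\le E\|\Phi_0^1-\sqrt{u_0}\,\lambda\|^2=o(\tau^{-2}). \tag{A.12}$$

The $p_i(0)$ depend only on the errors, and the $x_i$ are centered and independent of the errors. Taking second moments given the errors,

$$\sqrt N\,\Gamma(0)=N^{-1/2}\sum x_i\psi(\epsilon_i)+o_p(1/\tau).$$

After division by $J$, the remainder is $o_p(\tau)$ and the leading term has covariance matrix $V\Sigma=O(\tau^2)$. This proves (4.3).

*4. Normality and the variance estimate.* The variable $\psi(\epsilon)/(J\tau)$ has variance at most one and fourth moment at most $3\tau^4=o(N)$. Lyapunov's theorem applies along any subsequence on which $V/\tau^2$ converges, with a degenerate limit if $V/\tau^2\to0$. Every subsequence has a further subsequence of this kind, so the normal approximation follows.

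By (A.8), the vector $(p_i(b))$ is Lipschitz in $b$ in root mean square, with a constant that depends only on the bound for $x$. Moreover $N^{-1}\sum\psi(\epsilon_i)^2=E\psi^2+O_p(N^{-1/2})$, and $N^{-1/2}=o(\tau^{-2})$. Together with (A.5) and (A.12), this gives

$$\Big[N^{-1}\sum\hat\psi(e_i)^2\Big]^{1/2}=(E\psi^2)^{1/2}+o_p(1/\tau).$$

Dividing by $\hat J=J[1+o_p(1)]$, we get $\hat V^{1/2}=V^{1/2}+o_p(\tau)$. Hence $\hat V-V=o_p(\tau^2)$. QED Theorem 4.1.

**Proof of Theorem 4.2:** Choose $t$ with $2(1-a)/3<t<2a$, which is possible because $a>1/4$. Put $p=N^{-t}$ and

$$F=(1-p)\,\mathcal N(0,1)+p\,\mathcal N(0,1/p).$$

Then $\sigma^2\le2$, and $I(F)\le1$ by convexity. So $V_h\ge1$ by (2.4).

The expected number of errors from the second component is $Np\to\infty$. A given one of them lies within $h\ln N$ of another with probability $O(Np^{3/2}h\ln N)=o(1)$. It lies in $[-2\ln N,2\ln N]$ with probability $o(1)$. With probability tending to one, all errors from the first component lie in $[-\ln N,\ln N]$. Hence, with probability tending to one, at least $Np/2$ errors are at distance at least $h\ln N$ from all the others.

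Passing to residuals changes these distances by $O_p(N^{-1/2})=o_p(h)$. Within distance $h$ of an isolated residual, the other observations contribute at most $h^{-1}e^{-c(\ln N)^2}$ to $\hat\phi$ and to $h|\hat\phi'|$. This is negligible compared with $1/(Nh)$. Each such interval therefore contributes at least $c/(Nh^2)$ to $\hat J$.

It follows that $\hat J\ge cp/h^2=cN^{2a-t}$ with probability tending to one. By (4.4), $\hat V\le1/\hat J\to0$ in probability. QED Theorem 4.2.

## Notes

[1] The derivative of $-\int\hat\phi\ln\hat\phi$ with respect to $e_i$ is $\hat\psi(e_i)/N$, so (4.2) is one step toward minimizing the entropy of the kernel estimate. Fan, Hu, Wu and Zhou (2014) study the consistency of the related method based on quadratic Rényi entropy.

[2] Our comparisons concern limiting distributions. At normal errors least squares has minimum variance among unbiased estimators, so no unbiased competitor can have smaller variance there at any sample size.
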